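\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\vect{m}}
\newcommand{\x}{\vect{x}}
\newcommand{\Y}{\vect{Y}}

\title{A Short Convergence Proof for\\ Stochastic Generalized Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic generalized belief propagation (SGBP), due to Haddadpour, Jafari Siavoshani and Noshad, replaces part of each message computation by a random sample. Under a contraction condition, they showed that SGBP converges almost surely, and they bounded its error in mean square and with high probability.

In this paper, we derive all three statements from one expansion of the squared error. The expansion and its square give two linear recursions, and each statement follows from one of them in a few lines. No stochastic approximation theorem, martingale convergence theorem or estimate for a sum of martingale differences is needed, and both error bounds come out smaller than the original ones. We also recover the criterion for SGBP to reduce the complexity of an update.
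\end{abstract}

\section{Introduction}
Message passing is a standard way to approximate the marginals of a graphical model. Belief propagation (BP) \cite{pearl} can be inaccurate on graphs with many short cycles, and it is expensive on large alphabets. Generalized belief propagation (GBP), due to Yedidia et al.\ \cite{yfw}, addresses accuracy by passing messages between groups of nodes. Stochastic BP, due to Noorshams and Wainwright \cite{nw}, addresses cost by sampling.

Haddadpour et al.\ \cite{hjn} combined these ideas in SGBP. They identified the edges on which sampling saves work, and proved a convergence theorem in three parts. Their proof, adapted from \cite{nw}, has a separate argument for each part. Almost sure convergence is quoted from a Robbins--Monro theorem. The mean-square bound is obtained by unrolling a recursion and estimating a sum of products. The high probability bound is obtained by unrolling a random recursion and bounding the variance of the resulting martingale through a further mean-square estimate.

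The literature on stochastic approximation offers other routes. Almost sure convergence is usually derived from the Robbins--Siegmund theorem \cite{rs}, which rests on supermartingale convergence. Tail bounds are derived from martingale concentration or from recursions for moment generating functions (e.g., see \cite{rss,hlpr,bjk}); these longer arguments have a better dependence on the confidence level than \cite{hjn} claims. Recently, Chandak \cite{chandak} gave a unified elementary treatment of mean-square and concentration bounds in arbitrary norms, using auxiliary iterates and the Azuma--Hoeffding inequality. The theorems there require a larger step-size constant than those of \cite{hjn}.

Here we observe that the noise need never be summed over time. The $L^1$ and $L^2$ norms of the squared error satisfy linear recursions with the same contraction factor. The first gives the mean-square bound by induction. The second telescopes, which gives the high probability bound by Markov's inequality, and almost sure convergence by a pathwise estimate of the cubed error.

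The ingredients have precedents. Fourth and higher moment recursions appear in \cite{bm,gb,llsw}. The induction for the mean-square bound is the usual one \cite{njls}, and the a priori bound that starts it is as in \cite{rss}. The use of the cube is a discrete form of Tao's variant of Barb\u{a}lat's lemma \cite{tao}; see \cite{ais} for a related lemma on sequences. Our contribution is to combine them into one short calculation that yields the whole theorem of \cite{hjn}, with its step sizes and within its constants.

We fix the setting in \S\ref{sec:problem}. In \S\ref{sec:sgbp} we describe SGBP, prove the complexity criterion and state the convergence theorem, whose proof is in the Appendix.

\section{Problem Statement}\label{sec:problem}
\subsection{Notation}
Bold letters are vectors, $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors are entrywise. For a set $S$ of variables, $\x_S=(x_i)_{i\in S}$. Logarithms are natural.

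\subsection{Graphical Model and Region Graph}
Consider a distribution $p(\x)\propto\prod_a\phi_a(\x_a)$ on $\{1,\ldots,d\}^n$, with factors $\phi_a\ge0$. A \emph{region} is a set of variables and factors that contains all the variables of each of its factors. A \emph{region graph} is a directed graph on regions in which every edge $(P,R)\in\mc{E}_r$ satisfies $R\subsetneq P$. We write $\mc{D}(R)$ for the descendants of $R$ and put $\mc{E}(R)=\{R\}\cup\mc{D}(R)$. The product of the factors that lie in $P$ but not in $R$ is $\Phi_{P\setminus R}$. In all other expressions, a region stands for its set of variables.

\subsection{Parent-to-child GBP Algorithm}
Each edge $(P,R)$ carries a message $m_{P\to R}(\x_R)$, and together the messages form a vector $\m\in\R^\Delta$. Following \cite{yfw,hjn}, define the disjoint sets of edges
\begin{align*}
N(P,R)&=\{(I,J)\in\mc{E}_r: I\notin\mc{E}(P),\ J\in\mc{E}(P)\setminus\mc{E}(R)\},\\
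D(P,R)&=\{(I,J)\in\mc{E}_r: I\in\mc{D}(P)\setminus\mc{E}(R),\ J\in\mc{E}(R)\},
\end{align*}
and the ratio
\[
\hat M=\frac{\prod_{(I,J)\in N(P,R)}m_{I\to J}(\x_J)}{\prod_{(I,J)\in D(P,R)}m_{I\to J}(\x_J)}.
\]
Let $T_{PR}\subseteq P$ be the set of variables in this ratio. Split $P\setminus R$ into
\[
A=(P\setminus R)\cap T_{PR},\qquad B=(P\setminus R)\setminus T_{PR},
\]
so that $\hat M$ is a function of $(\x_A,\x_R)$. GBP iterates the map $\Upsilon$ with components
\begin{equation}\label{eq:gbp}
[\Upsilon_{P\to R}(\m)](\x_R)=\sum_{\x_A}\hat M(\x_A,\x_R)F(\x_A,\x_R),
\qquad F(\x_A,\x_R)=\sum_{\x_B}\Phi_{P\setminus R}(\x_A,\x_B,\x_R).
\end{equation}

\section{Stochastic Generalized Belief Propagation Algorithm}\label{sec:sgbp}
SGBP starts from a vector $\m^{(0)}$, which is deterministic or a bounded random vector, and uses deterministic step sizes $\alpha^{(t)}\ge0$. In round $t=0,1,\ldots$, it does the following for every edge $(P,R)$ and every $\x_R$.
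\begin{enumerate}
\item Compute $k^{(t)}(\x_R)=\sum_{\x_A}\hat M^{(t)}(\x_A,\x_R)$.
\item Draw $\vect{J}$ from the distribution $\hat M^{(t)}(\cdot,\x_R)/k^{(t)}(\x_R)$.
\item Compute $Y^{(t)}_{P\to R}(\x_R)=k^{(t)}(\x_R)F(\vect{J},\x_R)$, taken to be $0$ if $k^{(t)}(\x_R)=0$.
\end{enumerate}
It then sets
\begin{equation}\label{eq:update}
\m^{(t+1)}=(1-\alpha^{(t)})\m^{(t)}+\alpha^{(t)}\Y^{(t)}.
\end{equation}
As in \cite{hjn}, we presuppose that these steps are defined, that is, $\hat M^{(t)}$ is finite and nonnegative. Let $\E_t$ denote expectation given the history before the draws of round $t$. By \eqref{eq:gbp},
\begin{equation}\label{eq:unbiased}
\E_t\Y^{(t)}=\Upsilon(\m^{(t)}).
\end{equation}

We count operations as in \cite{hjn}: the region graph is fixed, $d$ grows, each $\x_R$ is processed separately, and sums are evaluated term by term.

\begin{theorem}[{\cite[Theorem 1 and Corollary 1]{hjn}}]\label{thm:cost}
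On an edge $(P,R)$, the cost of a GBP update divided by that of an SGBP update is $\Theta(d^{\min(|A|,|B|)})$. Hence SGBP lowers the order of complexity if and only if $(P\setminus R)\cap T_{PR}\ne\varnothing$ and $P\setminus R\nsubseteq T_{PR}$.
\end{theorem}
\begin{proof}
For each $\x_R$, GBP adds $d^{|A|}d^{|B|}$ terms. SGBP spends $\Theta(d^{|A|})$ operations on steps 1 and 2, and $\Theta(d^{|B|})$ on step 3. The product of two positive numbers divided by their sum is within a factor $2$ of the smaller one.
\end{proof}

\begin{remark}
The ``only if'' refers to this way of counting. Sharing steps 1 and 2 among values of $\x_R$ can save further work when $R\nsubseteq T_{PR}$, as in stochastic BP \cite{nw}. The analysis below allows such sharing, since it assumes no independence among the draws of a round.
\end{remark}

\subsection{Convergence Rate of SGBP Algorithm}
Let $\mc{K}\subseteq\R^\Delta$ be a closed set that contains the iterates and satisfies $\Upsilon(\mc{K})\subseteq\mc{K}$. The statement in \cite{hjn} is the case $\mc{K}=\R^\Delta$. The contraction condition is that, for some $0<\nu<2$,
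\begin{equation}\label{eq:contraction}
\|\Upsilon(\m)-\Upsilon(\m')\|\le\Big(1-\frac\nu2\Big)\|\m-\m'\|\qquad(\m,\m'\in\mc{K}).
\end{equation}
By Banach's fixed point theorem, $\Upsilon$ then has a unique fixed point $\m^*\in\mc{K}$. As in the Appendix of \cite{hjn}, we measure the error by
\[
\delta^{(t)}=\|\m^{(t)}-\m^*\|^2/\|\m^*\|^2 .
\]
(If $\m^*=\vect0$, replace the normalization $\|\m^*\|$ by $1$ throughout.)

Let $G_t$ be the largest value of $\|\Y^{(t)}-\m^{(t)}\|$ over the finitely many possible outcomes of round $t$. It is known before the draws of that round. The constant $\Lambda(\Phi',k_{lu})$ of \cite{hjn} is introduced as a sure upper bound on $G_t^2$ divided by the squared norm of a subvector of $\m^*$. In particular it satisfies
\begin{equation}\label{eq:Lambda}
(\E G_t^4)^{1/2}\le\Lambda\|\m^*\|^2\qquad\text{for all }t,
\end{equation}
and we allow any $\Lambda>0$ with this weaker property. In \cite{hjn}, the constant is built from bounds $k_l\le k^{(t)}\le k_u$ that are taken for granted. The following lemma gives an explicit $\Lambda$ from $k_u$, and shows that a finite $\Lambda$ exists even without such a bound.

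\begin{lemma}\label{lem:Lambda}
Assume \eqref{eq:contraction}.
\begin{itemize}
\item[a)] Suppose that the messages are nonnegative, $k^{(t)}\le k_u$, and $\alpha^{(t)}\le2\alpha^{(t+1)}$ for all $t$. Let $\vect b\ge\m^{(0)}$ be a fixed vector with $b_{P\to R}(\x_R)\ge k_u\max_{\x_A}F(\x_A,\x_R)$. Then \eqref{eq:Lambda} holds with $\Lambda=9\|\vect b\|^2/\|\m^*\|^2$.
\item[b)] Suppose that $\sum_t(\alpha^{(t)})^2<\infty$. If $\mc{K}=\R^\Delta$, or all factors are positive, or $k^{(t)}$ is uniformly bounded, then \eqref{eq:Lambda} holds with a finite $\Lambda$, which may depend on the initialization and the step sizes.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:contraction}, and let $\Lambda$ satisfy \eqref{eq:Lambda}. Then the SGBP messages have the following properties.
\begin{itemize}
\item[i)] If $\sum_t\alpha^{(t)}=\infty$ and $\sum_t(\alpha^{(t)})^2<\infty$, then $\m^{(t)}\to\m^*$ almost surely.
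\item[ii)] If $\alpha^{(t)}=\frac{\alpha}{\nu(t+2)}$ with $1<\alpha<2$, then for all $t\ge0$,
\[
\E\,\delta^{(t)}\le\frac{\alpha^2\Lambda}{(\alpha-1)\nu^2}\,\frac1{t+1}.
\]
\item[iii)] If $\alpha^{(t)}=\frac1{\nu(t+1)}$, then for each $t\ge1$ and $0<\epsilon<1$, with probability at least $1-\epsilon$,
\[
\delta^{(t+1)}\le\frac{\Lambda}{\nu^2\sqrt\epsilon}\,\frac{7+3\log t}{t+1}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 2]{hjn}. Part (i) covers every step size of order $O(1/t)$ with divergent sum. With $L=1+\log(t+1)$, the bounds of \cite{hjn} in parts (ii) and (iii) are
\[
\Big(\frac32\Big)^{\alpha}\frac{\alpha^2\Lambda}{(\alpha-1)\nu^2}\,\frac1t+c_0\Big(\frac2t\Big)^\alpha
\qquad\text{and}\qquad
\frac{\Lambda}{\nu^2}\,\frac{L}{t+1}+\frac{4\Lambda}{\nu^2\sqrt\epsilon}\,\frac{\sqrt{L^2+4}}{t+1},
\]
where $c_0\ge0$ measures the initial error. (The last $\Lambda$ is printed as $Q$ in the statement there, and as $\Lambda$ in the proof.) Our bound in (ii) is smaller than the first term on the left. Our bound in (iii) is smaller than the second term on the right, because $7+3\log t\le3L+4\le\sqrt{13}\sqrt{L^2+4}$.
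\end{remark}

\appendix[Proofs]
We first scale the constants away. Put $\sigma=\sqrt\Lambda\,\|\m^*\|$ and
\[
\vect e_t=\frac{\nu(\m^{(t)}-\m^*)}{\sigma},\qquad
\vect u_t=\frac{\Y^{(t)}-\m^{(t)}}{\sigma},\qquad
r_t=\|\vect e_t\|,\qquad g_t=\frac{G_t}{\sigma},\qquad h_t=\nu\alpha^{(t)}.
\]
Then $\delta^{(t)}=\Lambda r_t^2/\nu^2$ and $\E g_t^4\le1$. Since \eqref{eq:contraction} gives
\[
\langle\m-\m^*,\Upsilon(\m)-\m\rangle
=\langle\m-\m^*,\Upsilon(\m)-\Upsilon(\m^*)\rangle-\|\m-\m^*\|^2
\le-\frac\nu2\|\m-\m^*\|^2,
\]
we obtain from \eqref{eq:update} and \eqref{eq:unbiased} that
\begin{equation}\label{eq:scaled}
\vect e_{t+1}=\vect e_t+h_t\vect u_t,\qquad
\|\vect u_t\|\le g_t,\qquad
2\,\E_t\langle\vect e_t,\vect u_t\rangle\le-r_t^2 .
\end{equation}

\begin{lemma}\label{lem:rec}
The numbers $p_t=\E r_t^2$ and $s_t=(\E r_t^4)^{1/2}$ are at most $4$. Whenever $h_t<1$, they satisfy
\begin{align}
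p_{t+1}&\le(1-h_t)p_t+h_t^2,\label{eq:p}\\
s_{t+1}&\le(1-h_t)s_t+\frac{3h_t^2}{1-h_t}.\label{eq:s}
\end{align}
\end{lemma}
\begin{proof}
We omit the subscript $t$. By \eqref{eq:scaled}, $r^2\le2rg$, so $r\le2g$ and $p\le s\le4$. Expanding the squared norm gives
\[
0\le r_{t+1}^2\le(r^2+h^2g^2)+2h\langle\vect e,\vect u\rangle .
\]
Taking expectations proves \eqref{eq:p}. Squaring first and then applying \eqref{eq:scaled} gives
\begin{align}
\E_t r_{t+1}^4&\le(r^2+h^2g^2)^2-2hr^2(r^2+h^2g^2)+4h^2g^2r^2\nonumber\\
&\le(1-2h)r^4+6h^2g^2r^2+h^4g^4.\label{eq:fourth}
\end{align}
By Cauchy--Schwarz, $\E[g^2r^2]\le s$. Therefore
\[
s_{t+1}^2\le(1-2h)s^2+6h^2s+h^4\le\Big((1-h)s+\frac{3h^2}{1-h}\Big)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Almost sure convergence (part (i)).}
For large $t$ we have $h_t\le1/2$, and \eqref{eq:s} gives $h_ts_t\le s_t-s_{t+1}+6h_t^2$. Thus $\sum_th_ts_t<\infty$. Since $\E[(1+g_t)r_t^2]\le2s_t$, almost every sample path satisfies
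\[
\sum_th_t(1+g_t)r_t^2<\infty .
\]
Fix such a path. As $\sum_th_t=\infty$, some subsequence of $(r_t)$ tends to $0$. By convexity of the cube on $[0,\infty)$ and the triangle inequality,
\[
r_i^3-r_{i+1}^3\le3r_i^2(r_i-r_{i+1})\le3h_ig_ir_i^2 .
\]
Sum over $t\le i<n$ and let $n\to\infty$ along that subsequence. This gives $r_t^3\le3\sum_{i\ge t}h_ig_ir_i^2$, which tends to $0$ as $t\to\infty$.

\medskip
\emph{Mean-square error (part (ii)).}
Let $C=\alpha^2/(\alpha-1)$. We must show that $p_t\le C/(t+1)$. This holds for $t=0$ because $C\ge4$. If it holds for $t$, put $n=t+2$. Then $h_t=\alpha/n<1$, and \eqref{eq:p} gives
\[
p_{t+1}\le\frac{(n-\alpha)C}{n(n-1)}+\frac{(\alpha-1)C}{n^2}\le\frac Cn .
\]

\medskip
\emph{High probability bound (part (iii)).}
With $h_t=1/(t+1)$ and $t\ge1$, inequality \eqref{eq:s} reads $(t+1)s_{t+1}\le ts_t+3/t$. Hence
\[
(t+1)s_{t+1}\le s_1+3\sum_{i=1}^t\frac1i\le7+3\log t .
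\]
By Markov's inequality for $r_{t+1}^4$, we have $r_{t+1}^2\le s_{t+1}/\sqrt\epsilon$ with probability at least $1-\epsilon$.
\end{proof}

It remains to justify the supplementary claims about $\Lambda$.

\begin{proof}[Proof of Lemma~\ref{lem:Lambda}]
a) Since $\vect0\le\Y^{(t)}\le\vect b$, it suffices to show that $\m^{(t)}\le3\vect b$ for all $t$. If $\alpha^{(t)}\le3$, this bound passes from $t$ to $t+1$ by \eqref{eq:update}, where we drop the first term if $\alpha^{(t)}>1$. Otherwise $a=\alpha^{(t+1)}>3/2$, and $\m^{(t+2)}\ge\vect0$ forces $\m^{(t+1)}\le\frac{a}{a-1}\vect b\le3\vect b$.

b) In each case, $\|\Y^{(t)}\|\le c\,(1+\|\m^{(t)}\|)$ for a constant $c$ and all draws. This is clear if $k^{(t)}$ is bounded. If the factors are positive, then $\vect0\le\Y^{(t)}\le(\max F/\min F)\,\Upsilon(\m^{(t)})$, and $\Upsilon$ is Lipschitz. If $\mc{K}=\R^\Delta$, consider an edge with $F\not\equiv0$; on the other edges $Y=0$. Set the messages in $N(P,R)$ to a constant $y>0$ and all others to $z>0$. Then $\Upsilon_{P\to R}$ is a fixed nonzero vector times $y^{|N(P,R)|}z^{-|D(P,R)|}$. This is Lipschitz only if $D(P,R)=\varnothing$ and $|N(P,R)|\le1$, so $k^{(t)}$ is constant or linear in $\m^{(t)}$. (Thus global contraction makes $\Upsilon$ affine, which is our reason for allowing a smaller $\mc{K}$.)

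Inequality \eqref{eq:fourth} uses only \eqref{eq:scaled}, so it holds for every $\sigma>0$ and every $h_t\ge0$. Take $\sigma=1$. We have just shown that $g_t^2\le c'(1+r_t^2)$. As $(h_t)$ is bounded, \eqref{eq:fourth} gives
\[
1+\E r_{t+1}^4\le(1+c''h_t^2)(1+\E r_t^4).
\]
Since $\sum_th_t^2<\infty$, the sequence $\E r_t^4$ is bounded, and hence so is $\E G_t^4$.
\end{proof}

\begin{thebibliography}{15}
\bibitem{pearl} J. Pearl, \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem{yfw} J. S. Yedidia, W. T. Freeman, and Y. Weiss, ``Constructing free-energy approximations and generalized belief propagation algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 7, pp. 2282--2312, 2005.

\bibitem{nw} N. Noorshams and M. J. Wainwright, ``Stochastic belief propagation: A low-complexity alternative to the sum-product algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 4, pp. 1981--2000, 2013.

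\bibitem{hjn} F. Haddadpour, M. Jafari Siavoshani, and M. Noshad, ``Low-complexity stochastic generalized belief propagation,'' arXiv:1605.02046, 2016.

\bibitem{rs} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp. 233--257.

\bibitem{rss} A. Rakhlin, O. Shamir, and K. Sridharan, ``Making gradient descent optimal for strongly convex stochastic optimization,'' arXiv:1109.5647, 2011.

\bibitem{hlpr} N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, ``Tight analyses for non-smooth stochastic gradient descent,'' arXiv:1812.05217, 2018.

\bibitem{bjk} D. Bajovic, D. Jakovetic, and S. Kar, ``Large deviations rates for stochastic gradient descent with strongly convex functions,'' arXiv:2211.00969, 2022.

\bibitem{chandak} S. Chandak, ``Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach,'' arXiv:2607.17595, 2026.

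\bibitem{bm} F. Bach and E. Moulines, ``Non-asymptotic analysis of stochastic approximation algorithms for machine learning,'' in \emph{Advances in Neural Information Processing Systems}, 2011, pp. 451--459.

\bibitem{gb} A. Godichon-Baggioni, ``$L^p$ and almost sure rates of convergence of averaged stochastic gradient algorithms: Locally strongly convex objective,'' arXiv:1609.05479, 2016.

\bibitem{llsw} J. Li, Z. Lou, J. Schmidt-Hieber, and W. B. Wu, ``Statistical guarantees for high-dimensional stochastic gradient descent,'' arXiv:2510.12013, 2025.

\bibitem{njls} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol. 19, no. 4, pp. 1574--1609, 2009.

\bibitem{tao} G. Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 5, p. 698, 1997.

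\bibitem{ais} Ya. I. Alber, A. N. Iusem, and M. V. Solodov, ``On the projected subgradient method for nonsmooth convex optimization in a Hilbert space,'' \emph{Math. Program.}, vol. 81, pp. 23--35, 1998.
\end{thebibliography}
\end{document}
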